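\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\maxi}{\mathrm{Max}}
\newcommand{\stmax}{\mathrm{StMax}}
\newcommand{\pos}{\mathrm{Pos}}
\newcommand{\exc}{\mathrm{Exc}}
\newcommand{\inn}{\mathrm{inn}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title[Dense failure of the ABB theorem]{Dense failure of the ABB theorem in $\ell^2$\\ for cones without a bounded base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
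For every closed convex cone $P$ of $\ell^2$ that has a base but no bounded base, we construct an equivalent weakly uniformly rotund norm of class $C^{1,1}$, arbitrarily close to the Hilbert norm, whose unit ball has the following property: the isolated maximal elements are norm dense among all maximal elements, and none of them is supported by a strictly positive functional. Thus the set that is dense in the Arrow--Barankin--Blackwell theorem becomes nowhere dense. For the lattice cone, and more generally when $P\subset P^*$, this cannot happen with a norm of class $C^2$. Still, for the lattice cone and norms of class $C^\infty$, the set of maximal elements at which the theorem fails can be homeomorphic to any Polish space. For another explicit cone, the set of all maximal elements of a $C^{1,1}$ ball can be homeomorphic to the irrationals.
\end{abstract}

\maketitle

\section{Introduction}

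Let $X=\ell^2$ be ordered by a closed convex cone $P\neq\{0\}$ with a base, so that the set $\inn P^*$ of functionals that are strictly positive on $P\setminus\{0\}$ is nonempty. For a weakly compact convex set $K\subset X$, let $\maxi(K,P)$ be the set of its maximal elements. Let $\pos(K,P)$ be the subset of positive elements, that is, points at which some member of $\inn P^*$ attains its maximum over $K$.

For compact convex sets in $\R^n$ with the coordinate order, the theorem of Arrow, Barankin and Blackwell \cite{ABB} (the ABB theorem) says that $\pos(K,P)$ is dense in $\maxi(K,P)$, and Peleg \cite{Peleg} used it to prove that $\maxi(K,P)$ is contractible. In our setting, density always holds for the weak topology, see \cite[Theorem~2.1]{DDM}. It holds for the norm topology if $P$ has a bounded base \cite{Jahn,Petschke}. For a general cone, a maximal element is a norm limit of positive elements whenever it is a point of weak-to-norm continuity of $K$, see \cite{BS} and \cite[Corollary~2.4]{DDM}. Related results can be found in \cite{Gong} and in the survey \cite{D}.

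Daniilidis, De~Bernardi and Miglierina \cite[Proposition~3.7]{DDM} showed that some assumption is needed. For $P=\ell^2_+$ they found a set with an isolated maximal element that is not positive. Hence the \emph{exceptional set}
\[
\exc(K,P):=\maxi(K,P)\setminus\overline{\pos(K,P)}^{\,\|\cdot\|}
\]
can be nonempty. This is the closest earlier result known to us. It concerns one cone and exhibits one exceptional point, so it leaves room for weaker forms of the ABB theorem. One could hope that most maximal elements are limits of positive ones, or that all of them are if $K$ is a smooth rotund ball close to the Hilbert ball.

We show that both statements fail for every cone without a bounded base. For each such cone there is a weakly uniformly rotund ball $K$ of class $C^{1,1}$, as close as we wish to the Hilbert ball, for which $\exc(K,P)$ consists of isolated points and is dense in $\maxi(K,P)$. In particular, $\pos(K,P)$ is \emph{nowhere dense} in $\maxi(K,P)$ (Theorem~\ref{th:dense}). For the lattice cone one cannot replace $C^{1,1}$ by $C^2$: if $P\subset P^*$ and $K$ is a convex body of class $C^2$, then strong approximation holds on a norm open, weakly dense subset of $\maxi(K,P)$ (Theorem~\ref{th:C2}). Smoothness, however, puts no restriction on the topological type of the exceptional set. This set is always a Polish space, and for $P=\ell^2_+$ every Polish space occurs with a rotund ball of class $C^\infty$ (Theorem~\ref{th:polish}). Finally, for the cone of \cite[Proposition~3.3]{DDM} we obtain a $C^{1,1}$ ball whose set of maximal elements is a Hilbert cube in the weak topology and a copy of the irrationals in the norm topology (Theorem~\ref{th:irr}). Both $C^{1,1}$ examples are special cases of Theorem~\ref{th:real}, which allows us to prescribe countably many clopen pieces of $\maxi(K,P)$.

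From \cite{DDM} we take the idea of flattening a set near a maximal element, so that the other maximal elements are pushed to a distant sphere. The new ingredient is a smooth flattening that is adapted to an arbitrary cone and keeps a prescribed closed set of normals (Lemma~\ref{lem:key}). Smoothing a convex set by adding a ball is a classical device, see \cite{Klee}; for recent examples of smooth weakly uniformly rotund norms that fail stronger rotundity properties, see \cite{DPS}. The proof of the $C^2$ result uses a one-sided version of a familiar argument, in which a variational principle produces points of quadratic behaviour (compare \cite{Fabian}).

\section{Notation and preliminaries}

We identify the real space $X=\ell^2$ with its dual. Its canonical basis, closed unit ball and unit sphere are $(e_n)$, $B_X$ and $S_X$. Topological terms refer to the norm unless we say otherwise, and $\rightharpoonup$ denotes weak convergence. We often use the Kadets--Klee property of $X$: if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$, then $x_n\to x$. The support function of a bounded set $C$ is $\sigma_C(g)=\sup_{x\in C}\ip{g}{x}$, and $g$ \emph{supports} $C$ at $x\in C$ if $\ip gx=\sigma_C(g)$.

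A \emph{convex body} is a closed bounded convex set with $0$ in its interior. It is of class $C^k$ if its Minkowski functional is $C^k$ on $X\setminus\{0\}$, in the Fr\'echet sense. It is of class $C^{1,1}$ if it is of class $C^1$ and the derivative of the Minkowski functional is Lipschitz on the boundary. We use the same terms for an equivalent norm and for its unit ball.

In the whole paper, $P\ne\{0\}$ is a closed convex cone of $X$ with a base. We set
\begin{gather*}
P^*=\{g\in X:\ \ip gp\ge0\ \ \forall p\in P\},\qquad \Sigma=P^*\cap S_X,\\
\maxi(K,P)=\{x\in K:\ K\cap(x+P)=\{x\}\},\\
\pos(K,P)=\{x\in K:\ \text{some } f\in\inn P^* \text{ supports } K \text{ at } x\}.
\end{gather*}
A point $x\in K$ is \emph{strictly maximal}, in symbols $x\in\stmax(K,P)$, if $y_n\to x$ whenever $y_n\in K$ and $d(y_n-x,P)\to0$ (see \cite{CM,DDM}). Positive points and strictly maximal points are maximal. Since $P^*+\inn P^*\subset\inn P^*$, the set $\Sigma\cap\inn P^*$ is dense in $\Sigma$.

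Let $\mathcal N(P)$ be the set of all weakly null sequences in $P\cap S_X$. If $P$ has no bounded base, then $\mathcal N(P)\neq\emptyset$. Indeed, for $f\in\inn P^*$ the base $P\cap\{f=1\}$ is unbounded, so there are $p_n\in P\cap S_X$ with $\ip f{p_n}\to0$. Every weak cluster point of $(p_n)$ lies in $P\cap\ker f=\{0\}$.

The next lemma is known in substance (see the proof of \cite[Theorem~2.1]{DDM}, which uses dilating cones). We include a short proof.

\begin{lemma}[Approximation by positive elements]\label{lem:basic}
Let $K$ be weakly compact and convex, and let $x\in\maxi(K,P)$.
\begin{enumerate}
\item If $y_n\in K$ and $d(y_n-x,P)\to0$, then $y_n\rightharpoonup x$.
\item There are $y_n\in\pos(K,P)$ with $d(y_n-x,P)\to0$.
\end{enumerate}
In particular, $\stmax(K,P)\subset\overline{\pos(K,P)}$.
\end{lemma}

\begin{proof}
The function $d(\cdot,P)$ is weakly lower semicontinuous, so every weak cluster point of the sequence in (i) belongs to $K\cap(x+P)=\{x\}$.

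For (ii), fix $f\in\inn P^*$ and let $y_n$ maximize over $K$ the concave differentiable function
\[
y\mapsto \tfrac1n\ip f{y-x}-\tfrac12 d(y-x,P)^2 .
\]
The maximum is nonnegative, so $d(y_n-x,P)\to0$. Since $d(\cdot,P)$ is nonincreasing in the directions of $P$, the gradient of this function at $y_n$ belongs to $\frac1nf+P^*\subset\inn P^*$. This gradient supports $K$ at $y_n$.
\end{proof}

We deduce two restrictions that every counterexample has to respect.

\begin{proposition}[General restrictions]\label{prop:restr}
Let $K$ be weakly compact and convex. Then $\maxi(K,P)$ and $\exc(K,P)$ are Polish spaces. Moreover, $(\maxi(K,P),w)$ is a Polish space in which $\exc(K,P)$ is meagre.
\end{proposition}

\begin{proof}
Fix $f\in\inn P^*$. The set $K\setminus\maxi(K,P)$ is the union of the weakly compact sets
\[
\{x\in K:\ \exists y\in K,\ y-x\in P,\ \ip f{y-x}\ge 1/m\},\qquad m\in\N.
\]
Thus $\maxi(K,P)$ is a $G_\delta$ subset of $K$, and hence Polish, for both topologies. Its norm open subset $\exc(K,P)$ is Polish as well. The norm is lower semicontinuous on $(\maxi(K,P),w)$, so its points of discontinuity form a meagre set. Its points of continuity belong to $\overline{\pos(K,P)}$, by Lemma~\ref{lem:basic} and the Kadets--Klee property.
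\end{proof}

If $K$ is the unit ball of an equivalent rotund norm, then
\begin{equation}\label{eq:rot}
\maxi(K,P)=\{x\in K:\ \text{some } g\in\Sigma\text{ supports }K\text{ at }x\}.
\end{equation}
Indeed, if $g\in\Sigma$ supports $K$ at $x$, then it supports $K$ at every point of $K\cap(x+P)$, and rotundity reduces this set to $\{x\}$. Conversely, if $x$ is maximal, then $x+P$ misses the interior of $K$, and separating these two sets gives the required $g$.

We shall use a stronger form of rotundity, stated for general convex sets.

\begin{definition}[Weak uniform rotundity]
A nonempty weakly compact convex set $C$ is \emph{WUR} if $x_j-y_j\rightharpoonup0$ whenever $x_j,y_j\in C$ and $g_j\in S_X$ satisfy
\[
\sigma_C(g_j)-\ip{g_j}{x_j}\to0\qquad\text{and}\qquad \sigma_C(g_j)-\ip{g_j}{y_j}\to0 .
\]
\end{definition}

For the unit ball of an equivalent norm, this is the usual weak uniform rotundity of the norm. If $C$ is WUR, each $g\in S_X$ supports $C$ at exactly one point, which we denote by $x_C(g)$. The map $x_C$ is norm-to-weak continuous, as one sees by taking $x_j=x_C(g_j)$ and $y_j=x_C(g)$ for $g_j\to g$.

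Suppose that $C_k\subset r_kB_X$ are WUR sets and $\sum_k r_k<\infty$. Then $C=\sum_kC_k$ is convex, and it is weakly compact as a continuous image of $\prod_k(C_k,w)$. For $x=\sum_kx^k$ with $x^k\in C_k$, the number $\sigma_C(g)-\ip gx$ is the sum of the nonnegative numbers $\sigma_{C_k}(g)-\ip g{x^k}$. Applying the definition in each summand, we obtain that
\begin{equation}\label{eq:sum}
C\ \text{ is WUR}\qquad\text{and}\qquad x_C=\textstyle\sum_k x_{C_k}.
\end{equation}

Finally, we need the following classical results.
\begin{itemize}
\item (Stegall \cite{Stegall}) Let $D\subset X$ be nonempty, closed, bounded and convex, and let $\psi:D\to\R$ be continuous and bounded. Then $\psi-\ip a\cdot$ attains its minimum on $D$ for some $a\in X$ of arbitrarily small norm.
\item (Keller \cite{Keller}) Every infinite dimensional compact convex subset of $\ell^2$ is homeomorphic to the Hilbert cube $[0,1]^\N$.
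\item (\cite[Theorem~4.17]{Kechris}) Every Polish space is homeomorphic to a closed subset of $\R^\N$.
\item (Alexandrov--Urysohn, \cite[Theorem~7.7]{Kechris}) A nonempty zero-dimensional Polish space whose compact subsets have empty interior is homeomorphic to the irrationals.
\end{itemize}

\section{Main results}

The first subsection contains the positive result for bodies of class $C^2$. In the second we detach one closed set from the other maximal elements and identify the possible exceptional sets for the lattice cone. In the third we detach countably many sets at once, which leads to failure on a dense set.

\subsection{Strict maxima of convex bodies of class $C^2$}

In this subsection we assume that $P\subset P^*$. This holds for $\ell^2_+$ and for every other self-dual cone. The first step requires no smoothness.

\begin{lemma}[Quadratic growth along the cone]\label{lem:quad}
Assume that $P\subset P^*$, and let $C$ be a nonempty weakly compact convex set. There exist $x\in\maxi(C,P)$ and $c>0$ such that
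\[
\liminf_n d(x+tp_n,C)\ge ct^2\qquad\text{for all }t\in(0,1]\text{ and }(p_n)\in\mathcal N(P).
\]
\end{lemma}

\begin{proof}
Let $C\subset rB_X$ and $M=2(r+1)$. By Stegall's theorem there is $a\in B_X$ such that the function
\[
g\mapsto\tfrac12\|g\|^2-\sigma_C(g)-\ip ag
\]
attains its minimum over $P^*\cap MB_X$ at some $g_0$. The function vanishes at $0$ and is positive outside $MB_X$, so $g_0$ minimizes it over all of $P^*$. Let $x$ maximize a strictly positive functional over $\{y\in C:\ip{g_0}y=\sigma_C(g_0)\}$. This set contains $C\cap(x+P)$, and therefore $x\in\maxi(C,P)$.

Let $p\in P\cap S_X$ and $t\in(0,1]$. Then $g=g_0+tp$ belongs to $P^*$, and the minimality of $g_0$ gives
\[
\sigma_C(g)\le\sigma_C(g_0)+t\ip{g_0-a}p+\tfrac12t^2 .
\]
We also have $\ip g{x+tp}=\sigma_C(g_0)+t\ip{g_0+x}p+t^2$. Hence
\[
(M+1)\,d(x+tp,C)\ \ge\ \ip g{x+tp}-\sigma_C(g)\ \ge\ \tfrac12t^2+t\ip{x+a}p .
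\]
The last term tends to $0$ along every weakly null sequence, so we can take $c=1/(2M+2)$.
\end{proof}

\begin{theorem}[Partial ABB theorem for $C^2$ bodies]\label{th:C2}
Assume that $P\subset P^*$, and let $K$ be a convex body of class $C^2$. Then $\maxi(K,P)$ has a relatively norm open and weakly dense subset $R$ such that
\[
R\subset\stmax(K,P)\subset\overline{\pos(K,P)} .
\]
In particular, $\pos(K,P)$ is not nowhere dense in $\maxi(K,P)$.
\end{theorem}

\begin{proof}
If $P$ has a bounded base, we take $R=\maxi(K,P)$, by \cite[Theorem~3.2]{DDM}. So we may assume that $\mathcal N(P)\ne\emptyset$. Let $\mu$ be the Minkowski functional of $K$, and let $K\subset rB_X$. For $x\in\partial K$ put
\[
\kappa(x)=\inf_{(p_n)\in\mathcal N(P)}\ \liminf_n\ \mu''(x)(p_n,p_n).
\]
Since $|\kappa(x)-\kappa(y)|\le\|\mu''(x)-\mu''(y)\|$, the set
\[
R=\{x\in\maxi(K,P):\ \kappa(x)>0\}
\]
is relatively open. For $x\in\partial K$ and $(p_n)\in\mathcal N(P)$ we have $\mu'(x)p_n\to0$. The remainder in Taylor's formula is uniform in the direction, so
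\begin{equation}\label{eq:taylor}
\liminf_n\mu(x+tp_n)=1+\frac{t^2}2\liminf_n\mu''(x)(p_n,p_n)+o(t^2)\qquad(t\to0^+).
\end{equation}

We first check that $R\subset\stmax(K,P)$. Suppose that $x$ is maximal but not strictly maximal. Then there are $\epsilon>0$, $y_n\in K$ and $q_n\in P$ with $\|q_n\|\ge\epsilon$ and $\|y_n-x-q_n\|\to0$. By Lemma~\ref{lem:basic}(i), the sequence $p_n=q_n/\|q_n\|$ belongs to $\mathcal N(P)$. For $0<t\le\epsilon$, the point $x+t(y_n-x)/\|q_n\|$ lies in $K$ and its distance to $x+tp_n$ tends to $0$. Thus the left side of \eqref{eq:taylor} is at most $1$, and $x\notin R$.

To prove density, fix $\bar x\in\maxi(K,P)$ and $\delta>0$, and set
\[
W=\{y\in X:\ d(y-\bar x,P)\le\delta\},\qquad C=K\cap W .
\]
Let $x$ and $c$ be given by Lemma~\ref{lem:quad} for the set $C$. Since $W+P\subset W$, we have $x\in\maxi(K,P)$.

Let $y\in W$, $z\in K$ and $s=\|y-z\|$. The point $z'=\bar x+\frac\delta{\delta+s}(z-\bar x)$ belongs to $C$, and $\|z-z'\|\le2rs/\delta$. Consequently
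\[
d(y,C)\le(1+2r/\delta)\,d(y,K)\qquad\text{for all }y\in W.
\]
If moreover $y\notin K$, then $d(y,K)\le\|y-y/\mu(y)\|\le r(\mu(y)-1)$. We apply these two estimates to $y=x+tp_n\in W\setminus K$ and get
\[
\liminf_n\mu(x+tp_n)\ge1+c't^2,\qquad c'=\frac c{r(1+2r/\delta)},
\]
for all $t\in(0,1]$ and $(p_n)\in\mathcal N(P)$. By \eqref{eq:taylor}, $\kappa(x)\ge2c'>0$. So for every $\delta>0$ there is $x\in R$ with $d(x-\bar x,P)\le\delta$. By Lemma~\ref{lem:basic}(i), $\bar x$ belongs to the weak closure of $R$.
\end{proof}

\subsection{Prescribing the set $\exc(K,P)$}

We now drop the assumption $P\subset P^*$. The sets of normals that we can detach are the following.

\begin{definition}[Thin set]
A nonempty closed set $F\subset\Sigma$ is \emph{thin} if $F\cap(-P^*)=\emptyset$ and there is $(p_n)\in\mathcal N(P)$ such that $\sup_{g\in F}\ip g{p_n}\to0$.
\end{definition}

A weakly null sequence tends to zero uniformly on compact sets. Hence, if $\mathcal N(P)\neq\emptyset$, every nonempty compact subset of $\Sigma\setminus(-P^*)$ is thin.

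The next lemma provides a smooth convex hypersurface whose unit normals belong to $P^*$ exactly when they belong to $F$.

\begin{lemma}[Flattening along a thin set]\label{lem:key}
Let $F$ be a thin set. There exist an injective self-adjoint operator $A$ on $X$ with $\|A\|\le1$, a continuous map $\xi:F\to3B_X$, and an even $C^\infty$ function $\theta:X\to[-1,\infty)$, Lipschitz on bounded sets and with $\theta(0)=0$, such that:
\begin{enumerate}
\item the function $x\mapsto\theta(x)-\frac12\|Ax\|^2$ is convex;
\item if $g\in F$, then $\theta(\xi(g))=1$ and $\nabla\theta(\xi(g))$ is a positive multiple of $g$;
\item if $\theta(x)=1$ and $\nabla\theta(x)\in P^*$, then $x\in\xi(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The operator $A$ and the map $\xi$.} Let $(p_n)$ be as in the definition of a thin set. Its projections onto any finite dimensional subspace tend to $0$. So, passing to a subsequence and applying the Gram--Schmidt procedure, we obtain an orthonormal sequence $(u_n)_{n\ge1}$ such that
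\begin{equation}\label{eq:un}
\|p_n-u_n\|\le8^{-n}\qquad\text{and}\qquad\sup_{g\in F}|\ip g{u_n}|\le2\cdot8^{-n}.
\end{equation}
Let $Au_n=2^{-n}u_n$, let $A$ be the identity on $\{u_n:n\ge1\}^\perp$, and put $T=A^2$. For $g\in F$ set
\[
\zeta(g)=g+\sum_{n\ge1}(4^n-1)\ip g{u_n}u_n .
\]
By \eqref{eq:un}, the series converges uniformly on $F$ and $\|\zeta(g)\|\le3$. Moreover $T\zeta(g)=g$, whence $\|A\zeta(g)\|\ge1$. Thus $\xi(g)=\zeta(g)/\|A\zeta(g)\|$ defines a continuous map from $F$ to $3B_X$.

\smallskip
\emph{The function $\theta$.} The set $\R F=\{\lambda g:\lambda\in\R,\ g\in F\}$ is closed and symmetric. Choose an even $C^\infty$ function $\beta:X\to[0,\infty)$ with zero set $\R F$, such that $\beta$ and each of its derivatives are bounded. To obtain it, write $X\setminus\R F$ as a countable union of open balls, and take for each ball a smooth radial bump function that is positive exactly on that ball. Add these functions with sufficiently small positive coefficients, and symmetrize.

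Split $\N$ into disjoint sets $N_j$, $j\ge1$, each containing infinitely many even and infinitely many odd integers. Put
\[
w_j=\sum_{n\in N_j}\bigl(-\tfrac23\bigr)^nu_n\in B_X,\qquad v_j=Aw_j=\sum_{n\in N_j}\bigl(-\tfrac13\bigr)^nu_n ,
\]
and define
\[
h(y)=\beta(Ay)\sum_{j\ge1}2^{-j}\arctan\ip{e_j}{Ay}\,\arctan\ip{w_j}y .
\]
All the factors, and their derivatives of any given order, are bounded uniformly in $j$ and $y$. Hence $h$ is a bounded even $C^\infty$ function with bounded first and second derivatives, and $h(0)=0$. Fix $\eta>0$ such that $\eta|h|\le1$ and $\eta\|h''\|\le1$ on $X$, and let
\begin{align*}
\theta(x)&=\|Ax\|^2+\eta\,h(Ax)\\
&=\|Ax\|^2+\eta\,\beta(Tx)\sum_{j\ge1}2^{-j}\arctan\ip{e_j}{Tx}\,\arctan\ip{v_j}x .
\end{align*}
This function has the stated regularity, and (i) holds because $\frac12\|\cdot\|^2+\eta h$ is convex. Since $\beta\ge0$, its gradient vanishes on its zero set. Therefore
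\begin{equation}\label{eq:zero}
Tx\in\R F\quad\Longrightarrow\quad\theta(x)=\|Ax\|^2\ \text{ and }\ \nabla\theta(x)=2Tx .
\end{equation}
Taking $x=\xi(g)$ we obtain (ii).

\smallskip
\emph{Proof of \textup{(iii)}.} When we differentiate $\theta$ at $x$, the term $\|Ax\|^2$ and the factors that depend on $Tx$ contribute a vector in the range of $T$. So, for some $z\in X$,
\[
\nabla\theta(x)=Tz+\sum_{j\ge1}s_jv_j,\qquad
s_j=\eta\,2^{-j}\,\frac{\beta(Tx)\arctan\ip{e_j}{Tx}}{1+\ip{v_j}x^2}.
\]
Fix $j$. By \eqref{eq:un}, as $n\to\infty$ in $N_j$,
\[
\ip{\nabla\theta(x)}{p_n}=\ip{\nabla\theta(x)}{u_n}+O(8^{-n})=s_j\bigl(-\tfrac13\bigr)^n+O(4^{-n}).
\]
Assume that $\theta(x)=1$ and $\nabla\theta(x)\in P^*$. Then the left side is nonnegative for both parities of $n$, which forces $s_j=0$. This holds for every $j$, so either $\beta(Tx)=0$ or $Tx=0$. In both cases $Tx=\lambda g$ for some $\lambda\in\R$ and $g\in F$, that is, $x=\lambda\zeta(g)$. By \eqref{eq:zero}, $\|Ax\|=1$ and $2\lambda g\in P^*$. Since $g\notin-P^*$, it follows that $\lambda>0$ and $x=\xi(g)$.
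\end{proof}

\begin{proposition}[Detaching one thin set]\label{prop:one}
Let $F$ be a thin set disjoint from $\inn P^*$. There is an equivalent rotund norm of class $C^\infty$, with unit ball $K$, such that $\exc(K,P)$ is homeomorphic to $F$ and is clopen in $\maxi(K,P)$.
\end{proposition}

\begin{proof}
Take $\theta$ and $\xi$ from Lemma~\ref{lem:key}. Let $\gamma:\R\to[0,\infty)$ be a convex $C^\infty$ function with $\gamma=0$ on $(-\infty,16]$ and $\gamma'>0$ on $(16,\infty)$. Put
\[
\Phi(x)=\theta(x)+\gamma(\|x\|^2),\qquad K=\{x\in X:\ \Phi(x)\le1\}.
\]
The function $\Phi$ is even, strictly convex, coercive and $C^\infty$, and $\Phi(0)=0$. Hence $K$ is the unit ball of an equivalent rotund norm. This norm is $C^\infty$ by the implicit function theorem, because $\ip{\nabla\Phi(x)}x\ge1$ on $\partial K=\{\Phi=1\}$.

The nonzero functionals supporting $K$ at $x\in\partial K$ are the positive multiples of $\nabla\Phi(x)$. On $4B_X$ we have $\Phi=\theta$ and $\nabla\Phi=\nabla\theta$. So \eqref{eq:rot} and Lemma~\ref{lem:key} give
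\[
\maxi(K,P)\cap4B_X=\xi(F)\subset3B_X,\qquad\xi(F)\cap\pos(K,P)=\emptyset .
\]
Thus $\xi(F)$ is clopen in $\maxi(K,P)$ and is contained in $\exc(K,P)$.

Now let $x\in\maxi(K,P)$ with $\|x\|>4$. By the convexity of $\theta$ and $\gamma$, for all $y\in K$,
\[
0\ge\Phi(y)-\Phi(x)\ge\ip{\nabla\Phi(x)}{y-x}+\gamma'(\|x\|^2)\,\|y-x\|^2 .
\]
So every sequence in $K$ that converges weakly to $x$ converges in norm, and $x\in\overline{\pos(K,P)}$ by Lemma~\ref{lem:basic}. We conclude that $\exc(K,P)=\xi(F)$. The map $\xi$ is a homeomorphism onto this set, with inverse $\nabla\theta/\|\nabla\theta\|$.
\end{proof}

\begin{theorem}[Exceptional sets for the lattice cone]\label{th:polish}
For a topological space $Z$ the following are equivalent:
\begin{enumerate}
\item $Z$ is Polish;
\item $Z$ is homeomorphic to $\exc(K,\ell^2_+)$ for some weakly compact convex set $K\subset\ell^2$;
\item $Z$ is homeomorphic to $\exc(K,\ell^2_+)$, where $K$ is the unit ball of an equivalent rotund norm of class $C^\infty$ on $\ell^2$.
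\end{enumerate}
\end{theorem}

\begin{proof}
In view of Proposition~\ref{prop:restr}, it suffices to show that (i) implies (iii). If $Z=\emptyset$ we take $K=B_X$, so let $Z\ne\emptyset$. Let $\Sigma_0$ be the set of those $g\in\Sigma$ whose odd coordinates vanish. Every nonempty closed subset of $\Sigma_0$ is thin (take $p_n=e_{2n-1}$) and is disjoint from $\inn P^*$. Since $Z$ embeds as a closed subset of $\R^\N$, Proposition~\ref{prop:one} reduces the proof to finding a closed copy of $\R^\N$ in $\Sigma_0$.

Relabel the vectors $e_{2n}$ as $f_{k,m}$, with $k\ge1$ and $m\in\mathbb Z$. Define $c_k:\R\to\Sigma_0$ by
\[
c_k(m+s)=\cos\tfrac{\pi s}2\,f_{k,m}+\sin\tfrac{\pi s}2\,f_{k,m+1}\qquad(m\in\mathbb Z,\ 0\le s\le1).
\]
This map is continuous and injective, and $\|c_k(t)-c_k(t')\|=\sqrt2$ if $|t-t'|\ge2$. Hence it is a homeomorphism onto a closed set. The ranges of the maps $c_k$ are mutually orthogonal, so $(t_k)\mapsto\sum_k2^{-k/2}c_k(t_k)$ is a homeomorphism of $\R^\N$ onto a closed subset of $\Sigma_0$.
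\end{proof}

\subsection{Failure of approximation on a dense subset of $\maxi(K,P)$}

In order to treat infinitely many thin sets, we attach to each of them a convex set whose support map jumps there, and then we add these sets.

\begin{lemma}[A support map with one jump]\label{lem:jump}
Let $F$ be a thin set. There is a symmetric WUR set $C\subset4B_X$ such that the restrictions of $x_C$ to $F$ and to $\Sigma\setminus F$ are norm continuous, and
\[
\|x_C(g)\|\le3\ \text{ for }g\in F,\qquad\|x_C(g)\|=4\ \text{ for }g\in\Sigma\setminus F .
\]
\end{lemma}

\begin{proof}
With the notation of Lemma~\ref{lem:key}, let $C=\{x\in4B_X:\theta(x)\le1\}$. Consider $g_j,x_j,y_j$ as in the definition of a WUR set, and put $m_j=(x_j+y_j)/2$. Suppose that $\|A(x_j-y_j)\|\ge\delta>0$ for infinitely many $j$. For these $j$, the parallelogram law and Lemma~\ref{lem:key}(i) give
\[
\|m_j\|^2\le16-\delta^2/4,\qquad\theta(m_j)\le1-\delta^2/8 .
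\]
Since $\theta$ is Lipschitz on bounded sets, $m_j+\rho g_j\in C$ for some $\rho>0$ independent of $j$. This contradicts $\sigma_C(g_j)-\ip{g_j}{m_j}\to0$. Therefore $A(x_j-y_j)\to0$. As $C$ is bounded and $A$ is injective, $x_j-y_j\rightharpoonup0$. Thus $C$ is WUR.

If $g\in F$, then $\xi(g)$ lies in $C$ and maximizes $g$ over $\{\theta\le1\}$, by Lemma~\ref{lem:key}(ii). So $x_C=\xi$ on $F$.

Now let $g\in\Sigma$, and suppose that $x=x_C(g)$ satisfies $\|x\|<4$. Then $x$ is a local maximizer of $g$ on $\{\theta\le1\}$. Hence $\theta(x)=1$, and $\nabla\theta(x)$, which is nonzero because $\theta(0)<1$, is a positive multiple of $g$. By parts (iii) and (ii) of Lemma~\ref{lem:key}, $g\in F$. This proves that $\|x_C\|=4$ on $\Sigma\setminus F$. Since $x_C$ is norm-to-weak continuous, its restriction to $\Sigma\setminus F$ is norm continuous by the Kadets--Klee property.
\end{proof}

\begin{theorem}[Detaching countably many thin sets]\label{th:real}
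Let $(F_k)_{k\ge1}$ be a sequence of thin sets, not necessarily disjoint, and let $\epsilon>0$. Let $\tau$ be the topology on $\Sigma$ generated by the relatively open sets and the sets $F_k$. There is an equivalent weakly uniformly rotund norm of class $C^{1,1}$ whose unit ball $K$ satisfies $B_X\subset K\subset(1+\epsilon)B_X$, and for which
\[
x_K:(\Sigma,\tau)\to\bigl(\maxi(K,P),\|\cdot\|\bigr)
\]
is a homeomorphism that maps $\Sigma\cap\inn P^*$ onto $\pos(K,P)$.
\end{theorem}

\begin{proof}
Let $C_k$ be the set given by Lemma~\ref{lem:jump} for $F_k$. Put $\epsilon_k=10^{-k}\epsilon$ and
\[
K=B_X+\sum_{k\ge1}\epsilon_kC_k .
\]
Then $K$ is symmetric and $B_X\subset K\subset(1+\epsilon)B_X$. By \eqref{eq:sum}, $K$ is WUR and
\begin{equation}\label{eq:xK}
x_K(g)=g+\sum_{k\ge1}\epsilon_k\,x_{C_k}(g),\qquad g\in S_X .
\end{equation}
Every boundary point of $K$ is a support point, so $x_K$ maps $S_X$ onto $\partial K$. By the definition of $x_{C_k}$ we have $\ip{g-g'}{x_{C_k}(g)-x_{C_k}(g')}\ge0$. Hence $\ip{g-g'}{x_K(g)-x_K(g')}\ge\|g-g'\|^2$, and
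\begin{equation}\label{eq:lip}
\|g-g'\|\le\|x_K(g)-x_K(g')\|\qquad\text{for all }g,g'\in S_X .
\end{equation}
So each $x\in\partial K$ has a unique unit normal $\nu(x)$, and $\nu$ is Lipschitz. The new norm is therefore G\^ateaux differentiable at $x$, with derivative $\nu(x)/\ip{\nu(x)}x$. Since $\ip{\nu(x)}x\ge1$, this derivative is Lipschitz on $\partial K$. By homogeneity it is continuous on $X\setminus\{0\}$, and so the norm is of class $C^{1,1}$.

By \eqref{eq:rot} and \eqref{eq:lip}, $x_K$ is a bijection of $\Sigma$ onto $\maxi(K,P)$. It maps $\Sigma\cap\inn P^*$ onto $\pos(K,P)$ by the definition of the latter set.

As the sets $F_k$ are closed, $\tau$ is the metrizable topology induced by the map
\[
g\mapsto\bigl(g,(\mathbf 1_{F_k}(g))_k\bigr)\in\Sigma\times\{0,1\}^\N .
\]
If $g_j\to g$ in $\tau$, then $x_{C_k}(g_j)\to x_{C_k}(g)$ for each $k$, by Lemma~\ref{lem:jump}. The series \eqref{eq:xK} converges uniformly, so $x_K(g_j)\to x_K(g)$.

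Conversely, let $x_K(g_j)\to x_K(g)$, with $g_j,g\in\Sigma$. Then $g_j\to g$ in norm by \eqref{eq:lip}. Suppose that $(g_j)$ does not converge to $g$ in $\tau$, and let $k$ be the least index such that $\mathbf 1_{F_k}(g_j)\not\to\mathbf 1_{F_k}(g)$. By Lemma~\ref{lem:jump}, $x_{C_i}(g_j)\to x_{C_i}(g)$ for $i<k$, while $\|x_{C_k}(g_j)-x_{C_k}(g)\|\ge1$ for infinitely many $j$. Each $C_i$ has diameter at most $8$, so
\[
\limsup_j\|x_K(g_j)-x_K(g)\|\ge\epsilon_k-8\sum_{i>k}\epsilon_i=\frac{\epsilon_k}9>0 .
\]
This contradiction completes the proof.
\end{proof}

Our main example is obtained by taking the sets $F_k$ to be singletons.

\begin{theorem}[Dense failure of the ABB theorem]\label{th:dense}
Let $P\subset\ell^2$ be a closed convex cone that has a base but no bounded base, and let $\epsilon>0$. There is an equivalent weakly uniformly rotund norm of class $C^{1,1}$ whose unit ball $K$ satisfies $B_X\subset K\subset(1+\epsilon)B_X$ and has the following properties:
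\begin{enumerate}
\item the isolated points of $\maxi(K,P)$ are dense in $\maxi(K,P)$;
\item $\exc(K,P)$ is exactly the set of these isolated points.
\end{enumerate}
Consequently, $\pos(K,P)$ and $\stmax(K,P)$ are nowhere dense in $\maxi(K,P)$.
\end{theorem}

\begin{proof}
We claim that $\Sigma\setminus\inn P^*$ is dense in $\Sigma$. Let $g\in\Sigma$, $0<\delta<1$ and $(p_n)\in\mathcal N(P)$. For large $n$ the vector $z=g-\delta p_n$ satisfies $\ip z{p_n}<0$, so $z\notin P^*$. Let $g'$ be the metric projection of $z$ onto $P^*$. Then $\|g'-g\|\le\delta$, because the projection is nonexpansive. Moreover, $g'-z$ is a nonzero element of $P^{**}=P$ that is orthogonal to $g'$. Thus $g'\notin\inn P^*$, and the claim follows by normalizing $g'$.

The set $\Sigma\setminus(-P^*)$ is open in $\Sigma$, and it is dense because it contains $\Sigma\cap\inn P^*$. Hence there is a countable dense subset $D=\{g_k:k\ge1\}$ of $\Sigma$ that misses both $\inn P^*$ and $-P^*$. We apply Theorem~\ref{th:real} to the thin sets $F_k=\{g_k\}$.

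In $(\Sigma,\tau)$ the points of $D$ are isolated, while every other point has the same neighbourhoods as in the norm topology. So every point of $\Sigma\setminus D$ is a $\tau$-limit of points of $D$, and also a $\tau$-limit of points of $\Sigma\cap\inn P^*$. It follows that $D$ is the set of isolated points of $(\Sigma,\tau)$, that it is $\tau$-dense, and that the $\tau$-closure of $\Sigma\cap\inn P^*$ is $\Sigma\setminus D$. The homeomorphism $x_K$ turns these facts into (i) and (ii).

Finally, $\exc(K,P)$ is a dense open subset of $\maxi(K,P)$. It misses $\pos(K,P)$ by definition, and $\stmax(K,P)$ by Lemma~\ref{lem:basic}.
\end{proof}

When $\Sigma$ is compact, thin sets can be large enough to separate it. This happens for the cone used in \cite[Proposition~3.3]{DDM} to produce a set without strict maxima.

\begin{theorem}[A zero-dimensional set of maxima]\label{th:irr}
Let
\[
P=\{x\in\ell^2:\ |x_n|\le nx_1\ \text{ for all }n\ge2\}
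\]
and $\epsilon>0$. There is an equivalent weakly uniformly rotund norm of class $C^{1,1}$, with unit ball $B_X\subset K\subset(1+\epsilon)B_X$, such that $(\maxi(K,P),w)$ is homeomorphic to the Hilbert cube and $(\maxi(K,P),\|\cdot\|)$ is homeomorphic to the irrationals.
\end{theorem}

\begin{proof}
We have $e_1\in\inn P^*$, and normalizing the vectors $\frac1ne_1+e_n$ gives an element of $\mathcal N(P)$. Also,
\[
P^*=\Bigl\{g\in\ell^2:\ \sum_{n\ge2}n|g_n|\le g_1\Bigr\}.
\]
One inclusion is immediate, and the other follows by evaluating $g\in P^*$ at the vectors $e_1-\sum_{n=2}^Nn\,\mathrm{sign}(g_n)e_n\in P$. Thus $\Sigma\cap(-P^*)=\emptyset$, and $\Sigma$ is homeomorphic to the infinite dimensional closed convex set $\{g\in P^*:g_1=1\}$. This set is compact, since $|g_n|\le1/n$ on it. Hence every nonempty closed subset of $\Sigma$ is thin, and by Keller's theorem we may identify $\Sigma$ with $[0,1]^\N$.

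Apply Theorem~\ref{th:real} to the countable family of sets
\[
\{t\in[0,1]^\N:\ t_i\ge q\},\qquad i\in\N,\quad q\in\mathbb Q\cap(0,1).
\]
The map $x_K$ is a continuous bijection of the compact space $\Sigma$ onto $(\maxi(K,P),w)$, which gives the first assertion.

In the norm topology, $\maxi(K,P)$ is homeomorphic to $(\Sigma,\tau)=I^\N$. Here $I$ is the interval $[0,1]$ with the topology generated by the sets $[0,q)$ and $[q,1]$, $q\in\mathbb Q\cap(0,1)$. The space $I$ is zero-dimensional, and so is $I^\N$. It is not compact, because its topology is strictly finer than the usual one. Every nonempty open subset of $I^\N$ projects onto $I$ in some coordinate, so the compact subsets of $I^\N$ have empty interior. Finally, $\maxi(K,P)$ is Polish by Proposition~\ref{prop:restr}. The Alexandrov--Urysohn theorem gives the second assertion.
\end{proof}

\begin{remark}
Theorem~\ref{th:dense} cannot be strengthened in the following three ways. The exceptional set, which is open and dense for the norm, cannot be made nonmeagre for the weak topology (Proposition~\ref{prop:restr}). The norm cannot be locally uniformly rotund, since its sphere would then consist of points of continuity and \cite[Corollary~2.4]{DDM} would apply. And if $P\subset P^*$, the norm cannot be of class $C^2$ (Theorem~\ref{th:C2}). We do not know for which other cones the conclusion of Theorem~\ref{th:C2} holds.
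\end{remark}

\end{document}
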